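\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[in]{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Off-grid radar at the resolution limit]{Off-Grid Radar at the Resolution Limit:\\ A Sharp Sparsity Threshold for Small Offsets}
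\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The worst-case limit is determined for locating slightly off-grid targets to the grid accuracy when the grid spacing equals the resolution length. A scene has at most $s$ targets, at most one per cell, with offsets at most $\delta$ and amplitudes of modulus in $[1,D]$, where $D>1$ is fixed. As $\delta\to0$, a phase transition is shown to occur at $\delta\log s=\tau_*(D)$. The constant is explicit and equals $\frac12\log\frac{2D}{2D-1}$ for $D\ge2$. Below the threshold the limiting noise tolerance is computed exactly, and a polynomial-time algorithm attains it from $O(s\log n)$ random samples on a grid of $n$ cells. Above the threshold, two scenes with different occupied cells are constructed whose signals are exponentially close in $s$ throughout the observation window. The optimal exponential rate is shown to be $e^{-(\tau_*+o(1))/\delta}$. For Spotlight SAR with a square frequency domain the threshold is located up to a factor $1+O(1/D)$.
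\end{abstract}
\maketitle

\section{Introduction}

A radar image is reported on a grid, but the reflectors do not lie on it. This mismatch degrades compressed sensing (CS) \cite{CSPC11}. A common remedy is to supplement each column of the measurement matrix by its derivative with respect to the target position \cite{ETS11,FT13,YZX12}.

Fannjiang and Tseng \cite{FT13} developed this approach for chirped radar and Spotlight Synthetic Aperture Radar (SAR). Their criterion of success is location \emph{to the grid accuracy}: the list of occupied cells must be correct. The governing parameter is the product $Q$ of bandwidth and grid spacing. Their guarantee for the greedy algorithm SCOMP needs $Q$ to grow with the number $s$ of targets. Their simulations, on the other hand, work best at $Q=1$, where a cell is one resolution length. They left the regime of low $Q$ open, and suggested that performance there may be governed by the coherence of the unperturbed Fourier matrix, which tends to zero with the number of samples.

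How many off-grid targets can any method locate to the grid accuracy at $Q=1$? The later literature does not settle this question. Guarantees for gridless recovery \cite{CF14,TBSR13}, and the stability estimate for pairs of scenes in \cite{Die19}, assume a separation of several resolution lengths and so exclude targets in adjacent cells. The support theorems for first-order methods in \cite{DP15,PP23} assume a nondegenerate dual certificate. The minimax bounds of \cite{BGY19,DN15} concern targets of one scene that are much closer than a resolution length.

Two lines of work are closer to ours. Moitra \cite{Moi15}, following \cite{CF14}, proved that scenes with separation below two resolution lengths can have exponentially close signals. His two scenes interlace. They are not small perturbations of one grid of resolution cells, and their amplitudes are not confined to a fixed range. For perturbed grids, Kadec's theorem \cite{Kad64} and its discrete versions \cite{YT23} give conditioning independent of $s$ when the offsets are at most $\delta<1/4$. Chen, Lin and Zhang \cite{CLZ26} obtained nearly sharp polynomial bounds for $1/4\le\delta<1/2$. These results concern \emph{known} offsets.

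In this paper we show that with unknown offsets there is no analogue of Kadec's constant. For every $\delta>0$ and every dynamic range $D>1$, the worst-case noise tolerance at $Q=1$ is exponentially small in $s$. For small $\delta$ we determine where this collapse begins, namely at
\[
s=\exp\big((\tau_*(D)+o(1))/\delta\big),
\]
with $\tau_*$ given in (\ref{taustar}). We compute the limiting noise tolerance up to that point, and the excess bandwidth that prevents the collapse (Theorem \ref{thm:main}). Beyond that point we find the exponential rate (Theorem \ref{thm:exp}). The impossibility results rest on a construction that turns an approximate null vector of the linearized system of \cite{FT13} into two genuine scenes (Proposition \ref{prop:twin}). The threshold is attained, with compressive sampling, by a dynamic program over dyadic distances (Theorem \ref{thm:alg}).

In Section \ref{sec:sar} we treat Spotlight SAR (Theorem \ref{thm:sar}), and we conclude in Section \ref{sec:con}. The longer proofs are in the appendices.

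\section{Monostatic signal model}

\subsection{Off-grid targets}
We measure delay in units of the grid spacing. Divide the received signal by the transmitted chirp, center the observation window, and absorb unimodular factors into the amplitudes. The model of \cite[Section 2.2]{FT13}, before any linearization, becomes
\begin{equation}\label{model}
y_X(t)=\sum_{k\in\ZZ}a_k\,e^{-2\pi\im(k+\xi_k)t},\qquad |t|\le Q/2 .
\end{equation}
We allow any real $Q\ge1$. Fix $D>1$ throughout and put
\[
\cA=\{0\}\cup\{a\in\CC:1\le|a|\le D\}.
\]
A \emph{scene} is a sequence $X=(a_k,\xi_k)_{k\in\ZZ}$ with $a_k\in\cA$, $\xi_k\in\RR$ and finite support $\supp X=\{k:a_k\ne0\}$. For $0<\delta<1/2$, let $\cX(s,\delta)$ be the set of scenes with $|\supp X|\le s$ and all $|\xi_k|\le\delta$. Write $\|y\|_{(Q)}^2=Q^{-1}\int_{-Q/2}^{Q/2}|y|^2\,dt$ and define
\[
\Delta_Q(s,\delta)=\inf\big\{\|y_X-y_{X'}\|_{(Q)}:\ X,X'\in\cX(s,\delta),\ \supp X\ne\supp X'\big\}.
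\]

Half of $\Delta_Q$ is the noise tolerance of the best method that sees the whole signal. If the noise has norm at most $\ep<\Delta_Q/2$, every scene consistent with the data has the correct support. If $\ep>\Delta_Q/2$, some signal $(y_X+y_{X'})/2$ is consistent with two different supports.

Below, $C$, $c$ and the constants in $O(\cdot)$ depend only on $D$ and on parameters declared to be fixed. The symbol $o(\cdot)$ refers to $\delta\to0$. Logarithms are natural and $\sinc x=\sin(\pi x)/(\pi x)$.

\subsection{The threshold}
Let $\rho_c=\sqrt{D^2-1}$ and define
\begin{equation}\label{V}
V(r)=\begin{cases}2D-r,&0\le r\le D-1,\\ (D^2-1)/r,&D-1\le r\le\rho_c,\\ r,&r\ge\rho_c,\end{cases}
\qquad\quad T(r)=\frac12\int_0^r\frac{dx}{V(x)} .
\end{equation}
The function $V$ is Lipschitz and at least $\rho_c$, and $T$ is an increasing bijection of $[0,\infty)$. The critical constant is
\begin{equation}\label{taustar}
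\tau_*=T(1)=\begin{cases}
\frac12\log\frac{2D}{2D-1},&D\ge2,\\[3pt]
\frac12\log\frac{2D}{D+1}+\frac{D(2-D)}{4(D^2-1)},&\sqrt2\le D\le2,\\[3pt]
\frac12\log\frac{2D}{D+1}+\frac1{2(D+1)}-\frac14\log(D^2-1),&1<D\le\sqrt2 .
\end{cases}
\end{equation}
Put
\begin{equation}\label{N}
N=\min\{s,(Q-1)^{-1}\},
\end{equation}
so that $N=s$ when $Q=1$.

\begin{theorem}\label{thm:main}
Fix $D>1$. Let $\delta\to0$, and let $s$ and $Q\ge1$ vary so that $\delta\log N\to\tau\in(0,\infty)$. Then
\[
\Delta_Q(s,\delta)\longrightarrow\max\{0,\,1-T^{-1}(\tau)\}.
\]
In particular the limit is positive exactly when $\tau<\tau_*$. The limit is unchanged if $\|\cdot\|_{(Q)}$ is replaced by the supremum norm on $[-Q/2,Q/2]$ and the two scenes are confined to $s$ consecutive cells.
\end{theorem}

For $D\ge2$ and $\tau\le\tau_*$ the limit is $1-2D(1-e^{-2\tau})$. Taking $s\ge(Q-1)^{-1}$ shows that the excess bandwidth needed for a noise tolerance of order one, uniformly in $s$, is $Q-1=e^{-(\tau_*+o(1))/\delta}$. Without excess bandwidth the loss is exponential.

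\begin{theorem}\label{thm:exp}
Fix $D>1$ and $0<\kappa<\tau_*$. There is $\delta_0>0$ such that for all $\delta\le\delta_0$ and all $s\ge e^{(\tau_*+\kappa)/\delta}$,
\[
\exp\big(-s\,e^{-(\tau_*-\kappa)/\delta}\big)\ \le\ \Delta_1(s,\delta)\ \le\ \exp\big(-s\,e^{-(\tau_*+\kappa)/\delta}\big).
\]
The upper bound also holds in the supremum norm on $[-1/2,1/2]$.
\end{theorem}

Since $\Delta_1$ is nonincreasing in $\delta$, for \emph{every} fixed $\delta>0$ we have $\Delta_1(s,\delta)\le e^{-cs}$ for all large $s$. The theorems are proved in Appendices \ref{app:main} and \ref{app:exp}. Both upper bounds come from the following statement, proved in Appendix \ref{app:twin}. It says that a target at the origin can be imitated by modifying the other cells.

\begin{proposition}\label{prop:twin}
Fix $0<\rho<D$ and $\tau_2>T(\rho)$, and put $\eta=e^{-\tau_2/\delta}$. For all sufficiently small $\delta$ and every integer $L\ge3\log(1/\eta)$ there are a number $b$ and scenes $X,X'$ such that
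\begin{equation}\label{twin}
\sup_{|t|\le1/2+\eta}|\,b+y_X(t)-y_{X'}(t)|\le e^{-L}.
\end{equation}
Here $b=\rho+o(1)$ uniformly in $L$. Both scenes have offsets at most $\delta$ and are supported in $\{0<|k|\le K\}$, where $2K+1\le10L/\eta$.
\end{proposition}

\begin{remark}
Theorem 1 of \cite{FT13} requires $(4s-1)\mu<1$, where $\mu$ is the coherence of the Fourier matrix augmented by its derivative. At $Q=1$ the normalized inner product of a Fourier column and the neighboring derivative column tends in modulus to $\sqrt3/\pi>1/3$ as the number of samples grows. The hypothesis then fails even for $s=1$. The Fourier columns alone become orthogonal. By Theorem \ref{thm:exp}, their incoherence does not suffice for stable worst-case recovery of off-grid targets by any algorithm.
\end{remark}

\subsection{Recovery below the threshold}
Let $1\le Q\le2$. Let $W$ be the convolution of the uniform probability distributions on $[-\frac12,\frac12]$ and $[-\frac{Q-1}2,\frac{Q-1}2]$. It is a density with $0\le W\le1$, supported in $[-Q/2,Q/2]$. The matched filter is
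\[
Z_j(y)=(-1)^j\int W(t)\,y(t)\,e^{2\pi\im jt}\,dt .
\]
Put $\alpha_k=(-1)^ka_k$ and $\theta_k=\sin(\pi\xi_k)/\pi\in[-\delta,\delta]$. We show in Appendix \ref{app:paths} that for $X\in\cX(s,\delta)$,
\begin{equation}\label{field}
Z_j(y_X)=\alpha_j+\sum_{0<|k-j|\le N}\frac{\theta_k\alpha_k}{k-j}+O(\delta).
\end{equation}

The sum in (\ref{field}) is the leakage from the other cells. Its modulus is at most $2D\delta\log N+O(\delta)$, a logarithm familiar from the jitter error of the sampling series \cite{BSS88}. Hence plain thresholding succeeds when $\delta\log N$ stays below $1/(4D)$. This is less than $\tau_*$, by a factor that is unbounded as $D\to1$. To reach $\tau_*$ we use the data in the other cells to constrain the leakage.

Consider cell $0$. Let $J=\lfloor\log_2N\rfloor$ and $B_i=\{k:2^i\le|k|<2^{i+1}\}$ for $0\le i<J$. A \emph{path} is a vector $u=(u_0,\dots,u_J)\in\CC^{J+1}$ with $u_J=0$. The entry $u_i$ is a guess for the leakage from distances at least $2^i$. Let $\proj$ be a fixed nearest-point map from $\CC$ to $\cA$. For a data sequence $Z=(Z_k)$ and $v\in\CC$ set
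\[
M_i(v)=\sum_{k\in B_i}\frac{\dist(Z_k-v,\cA)}{|k|},\qquad
\cP_i(v)=\Big\{\sum_{k\in B_i}\frac{\vartheta_k\proj(Z_k-v)}{k}:\ \vartheta_k\in[-\delta,\delta]\Big\}.
\]
Thus $M_i(v)$ is the misfit in $B_i$ after $v$ is subtracted, and the convex polygon $\cP_i(v)$ is the set of leakages that $B_i$ could then produce. Define
\begin{equation}\label{cost}
\cost(u;Z)=\sum_{i=0}^{J-1}\Big[\delta M_i(u_{i+1})+\dist\big(u_i-u_{i+1},\cP_i(u_{i+1})\big)\Big].
\end{equation}

In the next two lemmas $\tau>0$ is fixed, $\delta\log N\le\tau$, and $\delta$ is sufficiently small. Let $\cG=\{v\in\delta^2(\ZZ+\im\ZZ):|v|\le3D\tau+1\}$.

\begin{lemma}\label{lem:true}
Let $X\in\cX(s,\delta)$ and $Z_k=Z_k(y_X)+e_k$. There is a path $u$ with entries in $\cG$ such that
\[
|Z_0-e_0-a_0-u_0|\le C\delta,\qquad \cost(u;Z)\le C\delta+3\delta\sum_{0<|k|\le N}\frac{|e_k|}{|k|}.
\]
\end{lemma}

\begin{lemma}\label{lem:compare}
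If two paths $u,u'$ have cost at most $\gamma$ for the same data $Z$, then
\[
T(|u_0-u_0'|)\le\delta\log N+C(\gamma+\sqrt\delta).
\]
\end{lemma}

Both are proved in Appendix \ref{app:paths}. They lead to the following algorithm for $Q=1$, in which $N=s$.

\begin{center}
\begin{tabular}{||l||}
\hline
\textbf{Algorithm 1.}\quad Dyadic leakage tracking\\ \hline
Input: samples $(t_l,Y_l)_{l=1}^m$ and parameters $n,s,\delta,D,\tau,\gamma$.\\
Initialization: $Z_j=(-1)^jm^{-1}\sum_lY_le^{2\pi\im jt_l}$ for $1-s\le j\le n+s$.\\
For $j=1,\dots,n$:\\
\quad 1) For each $v\in\cG$ find the least cost, for the data $(Z_{j+k})_k$,\\
\qquad of a path in $\cG$ with $u_0=v$.\\
\quad 2) Declare cell $j$ empty if this cost is at most $\gamma$ for some $v$\\
\qquad with $|Z_j-v|\le(1-T^{-1}(\tau))/2$.\\
Output: the cells not declared empty.\\ \hline
\end{tabular}
\end{center}
\medskip

Step 1 is a shortest path problem in a layered graph with $J$ layers of $O(\delta^{-4})$ vertices. Each edge length involves the distance to a polygon with $O(s)$ sides. The number of arithmetic operations is therefore polynomial in $m$, $n$ and $1/\delta$.

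\begin{theorem}\label{thm:alg}
Fix $D>1$, $0<\tau<\tau_*$ and $0\le\ep<(1-T^{-1}(\tau))/2$. There are $\gamma,\delta_0,C>0$ with the following property. Let $\delta\le\delta_0$, $s\le\min\{n,e^{\tau/\delta}\}$ and $0<\beta<1$, and let $X\in\cX(s,\delta)$ be supported in $\{1,\dots,n\}$. Draw $t_1,\dots,t_m$ independently and uniformly from $[-1/2,1/2]$, where
\[
m\ge Cs\log(2n/\beta).
\]
With probability at least $1-\beta$, Algorithm 1 returns $\supp X$ from $Y_l=y_X(t_l)+E_l$ for every noise vector with $m^{-1}\sum_l|E_l|^2\le\ep^2$.
\end{theorem}

The proof is in Appendix \ref{app:alg}.

\begin{remark}
Neither bound, on $\tau$ or on $\ep$, can be raised. Suppose $\delta\log s\to\tau$ and $2\ep>\max\{0,1-T^{-1}(\tau)\}$. For small $\delta$, Theorem \ref{thm:main} gives two scenes with different supports whose signals differ by less than $2\ep$ at every time in the window. No choice or number of samples distinguishes them.
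\end{remark}

\section{Spotlight SAR}\label{sec:sar}

In SAR scheme B of \cite{FT13} with $Q=1$, the normalized spatial frequency $\mathbf t$ ranges over $[-1/2,1/2]^2$ and the signal is
\[
y(\mathbf t)=\sum_{\mathbf p\in\ZZ^2}a_{\mathbf p}\,e^{-2\pi\im(\mathbf p+\mathbf h_{\mathbf p})\cdot\mathbf t},\qquad a_{\mathbf p}\in\cA,\quad\|\mathbf h_{\mathbf p}\|_\infty\le\delta .
\]
Define $\Delta^{\rm SAR}(s,\delta)$ as before, with the $L^2$ norm on the square.

\begin{theorem}\label{thm:sar}
Fix $D>1$. If $\delta\to0$ and $\delta\log s\to\tau\in(0,\infty)$, then
\[
1-8D\tau(1+\tau)-o(1)\ \le\ \Delta^{\rm SAR}(s,\delta)\ \le\ \max\{0,\,1-2T^{-1}(\tau)\}+o(1).
\]
\end{theorem}

\begin{proof}
For $|\xi|\le\delta$ and an integer $l\ne0$ we have $|\sinc(l+\xi)|\le\delta/(|l|-\frac12)$. These bounds sum to at most $2\delta\log s+O(\delta)$ over any $s$ values of $l$. The targets occupy at most $s$ rows and $s$ columns, so
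\[
\Big|\int y(\mathbf t)\,d\mathbf t-a_{\mathbf 0}\Big|\le D\big((1+2\tau)^2-1\big)+o(1).
\]
Translate two scenes so that their supports differ at the origin and apply this estimate to each. The lower bound follows.

For the upper bound fix $0<\rho<\min\{\frac12,T^{-1}(\tau)\}$ and $\tau_2\in(T(\rho),\tau)$. Apply Proposition \ref{prop:twin} with $L=\lceil3\log(1/\eta)\rceil$. The first scene has a copy of $X$ on each coordinate axis and a target of amplitude $1$ at the origin. The second has a copy of $X'$ on each axis. Each has at most $20L/\eta\le s$ targets, and their signals differ by at most $|1-2b|+2e^{-L}=1-2\rho+o(1)$. Now let $\rho$ increase to its bound.
\end{proof}

The transition in $\delta\log s$ therefore lies between $\frac12(\sqrt{1+1/(2D)}-1)$ and $T(1/2)$. Both numbers are $(1+O(1/D))/(8D)$ as $D\to\infty$, which is asymptotically half of $\tau_*$. For $D=2$ they are $0.059$ and $0.067$, while $\tau_*=0.144$, to three decimals.

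\section{Conclusion}\label{sec:con}

With one resolution length per cell and small offsets, the number of targets that can be located to the grid accuracy in the worst case, under noise of order one, is $\exp((\tau_*+o(1))/\delta)$. Up to that number, $O(s\log n)$ random samples and a polynomial-time algorithm suffice. Beyond it the tolerable noise decays exponentially in $s$ even with complete data. An excess bandwidth that is exponentially small in $1/\delta$ restores a tolerance of order one.

The sharp constants are asymptotic in $\delta$, and we have not estimated how small $\delta$ must be for them to be accurate. The results do not describe random scenes such as those simulated in \cite{FT13}, or the threshold of SCOMP itself. The case $D=1$ of equal moduli and the exact constant in two dimensions remain open.

\appendix

\section{Proofs of Lemmas \ref{lem:true} and \ref{lem:compare}}\label{app:paths}

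\begin{proof}[Proof of (\ref{field})]
The Fourier transform of $W$ is $\sinc(x)\sinc((Q-1)x)$. Hence
\[
Z_j(y_X)=\alpha_j+O(\delta^2)+\sum_{k\ne j}\theta_k\alpha_k\,H(k-j+\xi_k),\qquad H(x)=\frac{\sinc((Q-1)x)}{x}.
\]
We have $|H(l+\xi_k)-1/l|\le C(l^{-2}+Q-1)$, and these bounds sum to $O(1)$ over $0<|l|\le N$. The terms with $|k-j|>N$ contribute $O(\delta)$. Indeed, if $N=s$ there are at most $s$ of them, each $O(\delta/s)$. If $N=(Q-1)^{-1}$, we use $|H(x)|\le N/x^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:true}]
Put $d_k=\theta_k\alpha_k$ and $U_i=\sum_{2^i\le|k|<2^J}d_k/k$. Then $U_J=0$ and $|U_i|\le2D\delta J\le3D\tau$. By (\ref{field}), $Z_0(y_X)=a_0+U_0+O(\delta)$.

We follow the standard proof that the Hilbert transform maps $L^\infty$ to BMO. Let $j\in B_i$. Changing the range of summation in (\ref{field}) to $\{|k|<2^{J+1},\,k\ne j\}$ affects $O(N)$ terms of size $O(\delta/N)$. For $|k|\ge2^{i+2}$ we have $|(k-j)^{-1}-k^{-1}|\le2|j|/k^2$. Each dyadic block contributes $O(\delta)$ to $\sum d_k/k$. Therefore
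\[
Z_j(y_X)-\alpha_j-U_{i+1}=\sum_{|k|<2^{i+2},\,k\ne j}\frac{d_k}{k-j}+O(\delta).
\]
By Hilbert's inequality the last sum has $\ell^2$ norm in $j$ at most $\pi D\delta\,2^{(i+3)/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{bmo}
\sum_{j\in B_i}\frac{|Z_j(y_X)-\alpha_j-U_{i+1}|}{|j|}\le C\delta .
\end{equation}

Let $u_i\in\cG$ be within $\delta^2$ of $U_i$, with $u_J=0$. For $k\in B_i$ put $g_k=Z_k-u_{i+1}-\alpha_k$. Since $\alpha_k\in\cA$,
\[
\dist(Z_k-u_{i+1},\cA)\le|g_k|,\qquad|\proj(Z_k-u_{i+1})-\alpha_k|\le2|g_k|.
\]
Take $\vartheta_k=\theta_k$ in the definition of $\cP_i$. The $i$-th term of (\ref{cost}) is then at most $2\delta^2+3\delta\sum_{B_i}|g_k|/|k|$. By (\ref{bmo}) this is at most $C\delta^2+3\delta\sum_{B_i}|e_k|/|k|$. Sum over $i$ and use $J=O(1/\delta)$.
\end{proof}

The function $V$ enters through the following inequality.

\begin{lemma}\label{lem:geom}
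For $\alpha,\alpha'\in\cA$ and $r\ge0$,
\[
|\Re\alpha|+|\Re\alpha'|\le V(r)+C|\alpha-\alpha'-r|.
\]
\end{lemma}

\begin{proof}
Let $e=|\alpha-\alpha'-r|$ and $A_\pm=|\Re(\alpha\pm\alpha')|$. The left side is $\max\{A_+,A_-\}$. We have $|A_--r|\le e$ and $V(r)\ge r$, so it remains to bound $A_+$.

Since $A_++A_-\le2D$, we have $A_+\le2D-r+e$. This settles $r\le D-1$. Let $r>D-1$. If $\alpha\alpha'=0$, then $A_+=A_-$. Otherwise
\[
D^2-1\ge\big||\alpha|^2-|\alpha'|^2\big|=\big|\Re\big((\alpha+\alpha')\overline{(\alpha-\alpha')}\big)\big|\ge rA_+-2De .
\]
Thus $A_+\le(D^2-1)/r+2De/(D-1)\le V(r)+Ce$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Put $v_i=u_i'-u_i$ and $\nu_i=\sum_{B_i}1/|k|$. Then $\nu_i\le2$ and $\sum_i\nu_i\le2\log N+2$. Let $\gamma_i$ be the sum of the $i$-th terms of the two costs, so that $\sum_i\gamma_i\le2\gamma$.

For $k\in B_i$ let $\alpha_k=\proj(Z_k-u_{i+1})$ and $\alpha_k'=\proj(Z_k-u'_{i+1})$. The definition of the cost gives
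\[
\delta\sum_{B_i}\frac{|\alpha_k-\alpha_k'-v_{i+1}|}{|k|}\le\gamma_i,\qquad
|v_i-v_{i+1}-p_i|\le\gamma_i,\qquad p_i=\sum_{B_i}\frac{\vartheta_k'\alpha_k'-\vartheta_k\alpha_k}{k},
\]
for some $\vartheta_k,\vartheta'_k\in[-\delta,\delta]$. Write $v_{i+1}=|v_{i+1}|\zeta$ with $|\zeta|=1$. The set $\cA$ is invariant under rotation and the $\vartheta_k,\vartheta_k'$ are real, so Lemma \ref{lem:geom} yields
\[
|\Re(\bar\zeta p_i)|\le\delta\nu_iV(|v_{i+1}|)+C\gamma_i .
\]
Also $|p_i|\le4D\delta$.

Let $\varrho_i=(|v_i|^2+\delta)^{1/2}$. By concavity of the square root, and because $V$ is Lipschitz,
\[
\varrho_i\le\varrho_{i+1}+|\Re(\bar\zeta p_i)|+\frac{|p_i|^2}{2\sqrt\delta}+\gamma_i
\le\varrho_{i+1}+\delta\nu_iV(\varrho_{i+1})+C(\gamma_i+\delta^{3/2}).
\]
On the interval $[\varrho,\varrho+2\delta V(\varrho)]$ we have $V\ge(1-C\delta)V(\varrho)$. Since $T'=1/(2V)$ is bounded, it follows that
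\[
T(\varrho_i)\le T(\varrho_{i+1})+\tfrac12\delta\nu_i+C(\gamma_i+\delta^{3/2}).
\]
Sum over $i$, using $\varrho_J=\sqrt\delta$ and $J=O(1/\delta)$.
\end{proof}

\section{Proof of Proposition \ref{prop:twin}}\label{app:twin}

We first build sequences $c,h$ for which the linearized signal
\begin{equation}\label{G}
G(t)=\sum_k(-1)^k(c_k-2\pi\im t\,h_k)e^{-2\pi\im kt}
\end{equation}
is very small, with near equality in Lemma \ref{lem:geom} at most scales. We then remove the linearization by splitting the double poles of a rational function. The offsets have opposite signs on the two sides of the origin, as in Levinson's example for the sharpness of Kadec's theorem \cite{You01}. Powers of the Fej\'er kernel were used for a related purpose in \cite{Moi15}. All estimates below are uniform in $L$ and in the cell index.

\subsection*{Step 1: the profile}
Fix $\tau_1\in(T(\rho),\tau_2)$ and put $N_1=e^{\tau_1/\delta}$, so that $N_1\eta\to0$. Fix $\gamma\in(0,1)$ and a Lipschitz function $\chi:[0,\infty)\to[0,1-\gamma]$ that is positive on $[0,\tau_1)$, vanishes on $[\tau_1,\infty)$ and has integral $T(\rho)$. Define
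\[
R(x)=T^{-1}\Big(\int_x^\infty\chi\Big),\qquad\psi(x)=\chi(x)V(R(x)).
\]
Then $\psi$ is Lipschitz, $R(x)=2\int_x^\infty\psi$, and $R$ decreases from $R(0)=\rho$ to $R(\tau_1)=0$. For $k\ne0$ put $r_k=R(\delta\log|k|)$ and $\psi_k=\psi(\delta\log|k|)$. Put $r_0=\rho$.

There are $\gamma'>0$ and a function $w:[0,\rho_c]\to\CC$, constant on each of finitely many intervals, such that
\begin{equation}\label{w}
1+\gamma'\le|w(r)\pm r/2|\le D-\gamma',\qquad2\Re w(r)\ge(1-\gamma)V(r).
\end{equation}
By compactness it suffices to find, for each $r$, a number $w$ with $1<|w\pm r/2|<D$ and $2\Re w>(1-\gamma)V(r)$. If $r<D-1$, take $w$ real and slightly less than $D-r/2$. If $D-1\le r\le\rho_c$, take $1<A<B<D$ with $A$ near $1$ and $B$ near $D$. Then $B-A<r<B+A$, so some $w$ has $|w-r/2|=A$ and $|w+r/2|=B$. It satisfies $2\Re w=(B^2-A^2)/r$, which is near $V(r)$.

For $r>\rho_c$ set $w(r)=r/2$, so that $2\Re w(r)=V(r)$. Let $w_k=w(r_k)$ for even $k$ and $w_k=\overline{w(r_k)}$ for odd $k$. Define $h^0_0=0$ and
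\[
\xi_k=-\sgn(k)\frac{\delta\psi_k}{2\Re w_k},\qquad h^0_k=2\xi_kw_k\quad(k\ne0),\qquad c_j^0=\sum_{k\ne j}\frac{h_k^0}{j-k}.
\]
Then $|\xi_k|\le\delta$. The sequence $h^0$ is odd, is $O(\delta)$ and vanishes for $|k|\ge N_1$. We claim that
\begin{equation}\label{c0}
c^0_j=r_j+O\big(\delta\min\{1,N_1/|j|\}\big).
\end{equation}
For $|j|>2N_1$ this follows from $\|h^0\|_{\ell^1}=O(\delta N_1)$. It therefore suffices to bound the error by $O(\delta)$ for $j\ge0$, as $c^0$ is even.

The sums of $(-1)^k/(j-k)$, $k\ne j$, over intervals are uniformly bounded. Summation by parts gives, for finitely supported $(x_k)$,
\begin{equation}\label{abel}
\Big|\sum_{k\ne j}\frac{(-1)^kx_k}{j-k}\Big|\le C\sum_k|x_{k+1}-x_k| .
\end{equation}
The sequence $(-1)^k\Im h_k^0$ has total variation $O(\delta)$, because $\psi$ is Lipschitz, $R$ is monotone and $\Im w/\Re w$ is a step function. So $\Im c_j^0=O(\delta)$.

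Next, $\Re h^0_k=-\sgn(k)\delta\psi_k$. Let $j\ge1$. Pair the terms $k=j\pm l$ with $0<l<j/2$ and use $|\psi_{j+l}-\psi_{j-l}|\le C\delta l/j$. These terms contribute $O(\delta^2)$. The other terms with $|k|<2j$ are $O(j)$ in number and each is $O(\delta/j)$. For $|k|\ge2j$ use $(j-k)^{-1}=-k^{-1}+O(j/k^2)$. Altogether
\[
\Re c_j^0=2\delta\sum_{k\ge2j}\frac{\psi_k}k+O(\delta)=2\int_{\delta\log j}^\infty\psi+O(\delta)=r_j+O(\delta).
\]
Likewise $\Re c^0_0=2\delta\sum_{k\ge1}\psi_k/k=\rho+O(\delta)$. This proves (\ref{c0}).

\subsection*{Step 2: finite support}
Write $\hat x(\theta)=\sum_kx_ke^{-2\pi\im k\theta}$ on $\RR/\ZZ$, and let $|\theta|$ denote the distance to $0$. Then $\hat c^0=S\hat h^0$, where $S(\theta)=2\pi\im(\theta-\frac12)$ for $0<\theta<1$.

Let $M=\lceil2/\eta\rceil$, and let $\omega$ be the probability density proportional to
\[
\Big(\frac{\sin\pi M\theta}{M\sin\pi\theta}\Big)^{2L}.
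\]
The displayed function is an even nonnegative trigonometric polynomial of degree less than $LM$ with value $1$ at $0$. Its integral dominates each of its coefficients and so is at least $1/(2LM)$. The function is at most $16^{-L}$ for $|\theta|\ge\eta$. Hence
\[
\int_{|\theta|\ge\eta}\omega\le\varpi:=2LM\,16^{-L}.
\]
Since $L\ge3\log(1/\eta)$, we have $\varpi\le\eta$ for small $\delta$. Define $h$ and $c$ by
\[
\Lambda=\mathbf 1_{[-2\eta,2\eta]}*\omega,\qquad\hat h=(1-\Lambda)\hat h^0,\qquad\hat c=(S*\omega)\,\hat h .
\]
Both sequences vanish for $|k|>K:=\lfloor N_1\rfloor+2LM$, and $2K+1\le10L/\eta$ for small $\delta$. The sequence $h$ is odd, so $h_0=0$.

We have $0\le\Lambda\le1$ and $|S*\omega-S|\le2\pi$. For $|\theta|\le\eta$ we have $1-\Lambda\le\varpi$. For $|\theta|>\eta$ we have $|S*\omega-S|\le2\pi\varpi$, because $S$ is affine within distance $\eta$ of $\theta$ and $\omega$ is even. Thus $|\hat c-S\hat h|\le2\pi\varpi\|h^0\|_{\ell^1}$. Since $\int\Lambda=4\eta$ and $\eta\|h^0\|_{\ell^1}=o(\delta)$, we obtain
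\begin{equation}\label{close}
\|\hat h-\hat h^0\|_{L^1}+\|\hat c-\hat c^0\|_{L^1}=o(\delta).
\end{equation}
In particular $h_k=h_k^0+o(\delta)$ and $c_k=r_k+O(\delta)$.

The signal (\ref{G}) equals $\hat c(t+\frac12)-2\pi\im t\,\hat h(t+\frac12)$. For $|t|<\frac12$ we have $S(t+\frac12)=2\pi\im t$. For $\frac12<|t|\le\frac12+\eta$ these two numbers differ by $2\pi$ in modulus, but then $|\hat h(t+\frac12)|\le\varpi\|h^0\|_{\ell^1}$. Therefore
\begin{equation}\label{Gsmall}
\sup_{|t|\le1/2+\eta}|G(t)|\le4\pi\varpi\|h^0\|_{\ell^1}\le C\varpi/\eta .
\end{equation}

\subsection*{Step 3: a rational function}
Put
\[
g(z)=\sum_k(-1)^k\Big(\frac{h_k}{(z-k)^2}+\frac{c_k}{z-k}\Big).
\]
We claim that for $|z-k|\le\frac12$,
\begin{equation}\label{local}
(-1)^k(z-k)^2g(z)=h_k+c_k(z-k)+O(|z-k|^2).
\end{equation}
As $h$ and $c$ are bounded, it suffices to show $\sum_{j\ne k}(-1)^jc_j/(k-j)=O(1)$. Write $c=r+(c^0-r)+(c-c^0)$.

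The first part contributes $O(1)$ by (\ref{abel}). For the second part use (\ref{c0}). The terms with $|j-k|\le N_1$ give $O(\delta\log N_1)=O(1)$. The others give $O(\delta)$ by the Cauchy--Schwarz inequality, since $\|c^0-r\|_{\ell^2}=O(\delta\sqrt{N_1})$. The third part contributes at most $\pi\|\hat c-\hat c^0\|_{L^1}$, because $|S|\le\pi$. With (\ref{close}) this proves (\ref{local}).

\subsection*{Step 4: splitting the poles}
Fix $0<r_*<\min\{\rho,(D-1)/2\}$ so small that $r_k<r_*$ implies $|h^0_k|\le\delta/2$. This is possible because $|w|/\Re w$ is bounded and $\psi(x)\to0$ as $R(x)\to0$. On the set $\{R\ge r_*\}$ the function $\psi$ is bounded below. Hence $|\xi_k|\ge c\delta$ when $k\ne0$ and $r_k\ge r_*$.

We sort the cells $0<|k|\le K$ into four types. To the first three we assign two points $p_k,q_k$.
\begin{enumerate}
\item[(a)] $r_*\le r_k\le\rho_c$. Take $p_k=k+\xi_k$ and $q_k=k-\xi_k$. Here $h_k/(2\xi_k)=w_k+o(1)$.
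\item[(b)] $r_k<r_*$ and $h_k\ne0$. Redefine $\xi_k=|h_k|/(1+D)\le\delta$, and take $p_k=k+\xi_k$ and $q_k=k-\xi_k$.
\item[(c)] $r_k>\rho_c$. Here $h_k/c_k=\xi_k+o(\delta)$. Apply Rouch\'e's theorem to (\ref{local}) on the circle $|z-k+h_k/c_k|=\delta^{3/2}$. It gives a zero $q_k=k-\xi_k+o(\delta)$ of $g$, possibly nonreal. Take $p_k=k+\xi_k$.
\item[(d)] $r_k<r_*$ and $h_k=0$.
\end{enumerate}
With the product running over types (a), (b) and (c), let
\[
\Pi(z)=\prod_jF_j(z),\qquad F_j(z)=\frac{(z-j)^2}{(z-p_j)(z-q_j)},\qquad f=g\,\Pi .
\]
We have
\[
\frac1{F_j(z)}=1-\frac{p_j+q_j-2j}{z-j}+\frac{(p_j-j)(q_j-j)}{(z-j)^2}.
\]
The number $p_j+q_j-2j$ vanishes in types (a) and (b). It is $o(\delta)$ in type (c), which occurs only for $|j|<N_1$. Consequently, for every integer $k$ and $|z-k|\le\frac12$,
\begin{equation}\label{product}
\prod_{j\ne k}F_j(z)=\exp\big(o(\delta)\log N_1+O(\delta^2)\big)=1+o(1).
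\end{equation}

All poles of $f$ are real and simple, since in type (c) the pole at $q_k$ is cancelled. We read off the two scenes from the residues, using (\ref{local}) and (\ref{product}).

In types (a) and (b),
\[
\Res_{p_k}f=(-1)^k\Big(\frac{h_k}{2\xi_k}+\frac{r_k}2\Big)+o(1),\qquad
-\Res_{q_k}f=(-1)^k\Big(\frac{h_k}{2\xi_k}-\frac{r_k}2\Big)+o(1).
\]
Both numbers have modulus in $[1,D]$ for small $\delta$. In type (a) this follows from (\ref{w}). In type (b) it follows from $|h_k/(2\xi_k)|=(1+D)/2$ and $r_k/2<(D-1)/4$. Give $X$ a target at $p_k$ with the first amplitude, and $X'$ a target at $q_k$ with the second.

In type (c) the only pole in the cell is $p_k$, with residue $(-1)^kr_k+o(1)$. In type (d) the only possible pole is $k$, and the same formula holds. In both cases the residue has modulus at most $2D$, so it equals $a-a'$ for some $a,a'$ of modulus $D$. Give $X$ and $X'$ targets at this point with amplitudes $a$ and $a'$.

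Finally, $h_0=0$, so $f$ has a simple pole at $0$ with residue $b=\rho+o(1)$.

\subsection*{Step 5: the signal}
For a rational function $\phi$ vanishing at infinity, let $\cL\phi(t)$ be the sum of the residues of $\phi(z)e^{-2\pi\im zt}$. Then
\[
\cL g=G,\qquad\cL f=b+y_X-y_{X'} .
\]
If $\phi=\sum_{l\ge0}\phi_lz^{-l-1}$ near infinity, then $\cL\phi(t)=\sum_l\phi_l(-2\pi\im t)^l/l!$. By the beta integral, $\cL$ turns products into convolutions. Applied to $f=g+(\Pi-1)g$ this gives
\[
\cL f(t)=G(t)-2\pi\im\int_0^t\cL(\Pi-1)(t-u)\,G(u)\,du .
\]
The function $\Pi-1$ has at most $4K$ poles. They are simple and have imaginary parts $O(\delta)$, and their residues are $O(\delta)$ by (\ref{product}). So $|\cL(\Pi-1)|\le CK$ on $[-1,1]$. By (\ref{Gsmall}), for $|t|\le\frac12+\eta$,
\[
|\cL f(t)|\le CK\varpi/\eta\le CL^2\eta^{-3}16^{-L}\le CL^2e^L16^{-L}\le e^{-L}
\]
once $\delta$ is small, since $16>e^2$ and $L\to\infty$. This is (\ref{twin}). \qed

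\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Since $\tau>0$, we have $N\to\infty$ and $Q\to1$. The supremum norm dominates $\|\cdot\|_{(Q)}$. It therefore suffices to prove the upper bound in the supremum norm, for scenes in $s$ consecutive cells, and the lower bound for $\Delta_Q$.

For the upper bound fix $0<\rho<\min\{1,T^{-1}(\tau)\}$ and $\tau_2\in(T(\rho),\tau)$. Apply Proposition \ref{prop:twin} with $L=\lceil3\log(1/\eta)\rceil$. For small $\delta$ we have $10L/\eta\le N\le s$ and $Q-1\le1/N\le\eta$. Add to $X$ a target of amplitude $1$ at the origin. The supports now differ, and on $[-Q/2,Q/2]$ the signals differ by at most $|1-b|+e^{-L}=1-\rho+o(1)$. Let $\rho$ increase to its bound.

For the lower bound take $X,X'\in\cX(s,\delta)$ with different supports. After a translation and possibly an exchange, $|a_0|\ge1$ and $a_0'=0$. Let $p=y_X-y_{X'}$. We may assume $\|p\|_{(Q)}\le1$. Put $Z_k=Z_k(y_X)=Z_k(y_{X'})+e_k$, where $e_k=Z_k(p)$. Then $|e_0|\le Q\|p\|_{(Q)}$. Parseval's identity for the periodization of $Wp$ gives $\sum_k|e_k|^2\le4$, and so $\sum_{k\ne0}|e_k|/|k|=O(1)$.

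Apply Lemma \ref{lem:true}, with $\tau+1$ in place of $\tau$, to $X$ and to $X'$. We get paths $u,u'$ of cost $O(\delta)$ for the same data $Z$, with
\[
|a_0+u_0-u_0'-e_0|\le C\delta .
\]
By Lemma \ref{lem:compare}, $|u_0-u'_0|\le T^{-1}(\tau)+o(1)$. Hence $Q\|p\|_{(Q)}\ge1-T^{-1}(\tau)-o(1)$. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

For the upper bound put $\tau_2=\tau_*+\kappa/2$ and fix $\rho\in(1,D)$ with $T(\rho)<\tau_2$. Let $\eta=e^{-\tau_2/\delta}$ and $L=\lfloor s\eta/10\rfloor$. Since $s\eta\ge e^{\kappa/(2\delta)}$, for small $\delta$ we have $L\ge3\log(1/\eta)$ and $L\ge se^{-(\tau_*+\kappa)/\delta}$. The number $b$ of Proposition \ref{prop:twin} has modulus in $[1,D]$. Adding to $X$ a target of amplitude $b$ at the origin gives the required pair.

For the lower bound we extrapolate to a slightly longer window and apply Theorem \ref{thm:main} there. For general sums of $s$ exponentials, the optimal extrapolation exponent at small distance $\eta$ is of order $s\sqrt\eta$ \cite{Zha26}. Our sums are bounded on the whole line, and the next lemma lets us use this to obtain order $s\eta$. Its proof uses the classical M\"untz--Legendre basis \cite{BEZ94}.

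\begin{lemma}\label{lem:extra}
Let $p$ be a linear combination of at most $n$ exponentials with real frequencies. For $a>0$ and $x\ge0$,
\[
|p(x)|\le\sqrt{2an}\;e^{\sqrt{8anx}}\Big(\int_0^\infty e^{-2au}|p(-u)|^2du\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The function $F(u)=e^{-au}p(-u)$ lies in the span of $n$ functions $e^{-\lambda_ju}$, with distinct $\lambda_j$ of real part $a$. An orthonormal basis $\phi_1,\dots,\phi_n$ of this span in $L^2(0,\infty)$ has the Laplace transforms
\[
\frac{\sqrt{2a}}{z+\lambda_j}\prod_{i<j}\frac{z-\bar\lambda_i}{z+\lambda_i}
=\frac{\sqrt{2a}}{z+\lambda_j}\prod_{i<j}\Big(1-\frac{2a}{z+\lambda_i}\Big).
\]
Expand the product. A product of $l+1$ factors $(z+\lambda_i)^{-1}$ is the transform of the entire function $u^l\int\exp(-u\sum\sigma_i\lambda_i)\,d\sigma$. The integral is over the simplex $\sigma_i\ge0$, $\sum\sigma_i=1$, of volume $1/l!$. At $u=-x$ this function has modulus at most $e^{ax}x^l/l!$. Hence
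\[
|\phi_j(-x)|\le\sqrt{2a}\,e^{ax}\sum_{l\ge0}\frac{(2anx)^l}{(l!)^2}\le\sqrt{2a}\,e^{ax}e^{\sqrt{8anx}} .
\]
Expand $F$ in this basis and apply the Cauchy--Schwarz inequality to $F(-x)=e^{ax}p(x)$.
\end{proof}

Let $X,X'\in\cX(s,\delta)$ have different supports, and put $p=y_X-y_{X'}$. This sum has at most $2s$ terms, and $|p|\le2Ds$ on $\RR$. Now let $\eta=e^{-(\tau_*-\kappa/2)/\delta}$ and $Q=1+\eta$, so that $N=1/\eta$. Theorem \ref{thm:main} allows $s\ge N$ to vary arbitrarily with $\delta$. It therefore gives $\|p\|_{(Q)}\ge c>0$ for small $\delta$, uniformly in $s$.

Apply Lemma \ref{lem:extra} at both ends of $[-1/2,1/2]$, with $n=2s$, $a=32s\eta$ and $x\le\eta/2$. Then $\sqrt{8anx}\le a/2$. The square root of the weighted integral is at most $\|p\|_{(1)}+2Dse^{-a}/\sqrt{2a}$. Thus
\[
c\le\|p\|_{(1)}+\max_{1/2\le|t|\le Q/2}|p(t)|\le\big(1+2\sqrt{as}\,e^{a/2}\big)\|p\|_{(1)}+3Ds^{3/2}e^{-a/2}.
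\]
The hypothesis on $s$ gives $a\ge s^{\kappa/(\tau_*+\kappa)}$, so $\log s=o(a)$ uniformly. For small $\delta$ the last term is therefore below $c/2$, and $\|p\|_{(1)}\ge e^{-a}$. Finally $a\le se^{-(\tau_*-\kappa)/\delta}$ for small $\delta$. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

Put $\lambda=(1-T^{-1}(\tau))/2$ and $\kappa=(\lambda-\ep)/3$. By Lemma \ref{lem:compare} we can fix $\gamma>0$ so that, for small $\delta$, any two paths of cost at most $\gamma$ satisfy
\begin{equation}\label{gap}
|u_0-u_0'|\le T^{-1}(\tau)+\kappa=1-2\lambda+\kappa .
\end{equation}
Let $\sigma>0$ be a small constant, chosen below. Write the computed data as $Z_j=Z_j(y_X)+e_j'+e_j''$, where $e'$ is the sampling error and
\[
e_j''=(-1)^jm^{-1}\sum_lE_le^{2\pi\im jt_l}.
\]

Expanding $e^{-2\pi\im\xi_kt}$ in a power series gives $\|y_X\|_{(1)}\le e^{\pi\delta}D\sqrt s$. Also $|y_X|\le Ds$. By Bernstein's inequality, $|e_j'|>\sigma$ has probability at most $4e^{-cm/s}$, with $c$ depending on $\sigma$. By Hoeffding's inequality, for an integer $k\ne0$ the event $|m^{-1}\sum_le^{2\pi\im kt_l}|>\sigma^2$ has probability at most $4e^{-cm}$. If $C$ is large, a union bound shows that with probability at least $1-\beta$,
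\[
\max_{1-s\le j\le n+s}|e'_j|\le\sigma,\qquad\max_{0<|k|\le2s}\Big|\frac1m\sum_le^{2\pi\im kt_l}\Big|\le\sigma^2 .
\]
This event does not depend on the noise. Assume it holds and fix $j\in\{1,\dots,n\}$.

We have $|e''_j|\le\ep$. For suitable unimodular $\zeta_k$, the Cauchy--Schwarz inequality in $l$ gives
\[
\sum_{0<|k|\le s}\frac{|e''_{j+k}|}{|k|}
=\frac1m\sum_lE_l\sum_{0<|k|\le s}\frac{\zeta_k}{|k|}e^{2\pi\im(j+k)t_l}
\le\ep\Big(\frac{\pi^2}3+\sigma^2(2\log s+2)^2\Big)^{1/2}.
\]
Apply Lemma \ref{lem:true} to the scene translated by $-j$ and multiplied by $(-1)^j$. Since $\delta\log s\le\tau$, it gives a path $u$ in $\cG$ of cost at most $C'(\delta+\sigma)$, with
\[
|Z_j-(-1)^ja_j-u_0|\le\ep+\sigma+C'\delta .
\]
Here $C'$ does not depend on $\sigma$. Choose $\sigma$ and $\delta_0$ so that the cost is at most $\gamma$ and the last bound is at most $\ep+\kappa$.

If $a_j=0$, then $|Z_j-u_0|\le\ep+\kappa\le\lambda$, and cell $j$ is declared empty. If $|a_j|\ge1$, then by (\ref{gap}) every path $u'$ of cost at most $\gamma$ satisfies
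\[
|Z_j-u_0'|\ge1-(\ep+\kappa)-(1-2\lambda+\kappa)=\lambda+\kappa ,
\]
and cell $j$ is not declared empty. \qed

\end{document}
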